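# Optimal Bounds for Self-restricting Noise: How Fast a Hamiltonian Can Spread Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian can spread noise from part of a quantum system to the rest, but strong noise obstructs its own spread. We determine the size of this effect up to universal constants. First, for finite-dimensional, unital dissipators obeying a modified logarithmic Sobolev inequality, we bound entropy production independently of the size of the undamped system. The resulting lower bound on the relative entropy half-life grows with that size. Second, we construct matching examples. If $k$ qubits are jointly depolarized at rate $\gamma$ and coupled to $n$ others by a Hamiltonian of norm at most $h$, then the shortest possible half-life toward complete mixture has order
$$\Big(\frac1\gamma+\frac{\gamma}{h^2}\Big)\Big(1+\frac{n}{k+|\ln(\gamma/h)|}\Big)$$
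for all values of the four parameters. Time-independent, though not geometrically local, Hamiltonians attain this order for all inputs, including those entangled with a reference. Time-dependent control cannot improve it. Finally, we show that the entropy production bound fails if a spectral gap replaces the logarithmic Sobolev constant.

## 1 Introduction

Noise often enters a quantum device through a few degrees of freedom and reaches the others through internal interactions. A standard model is a quantum Markov semigroup (QMS) $\Phi^t=e^{-t\mathcal L}$ with generator $\mathcal L=i[H,\cdot]+\mathcal S$. The dissipator $\mathcal S$ alone drives states toward the range of a projection $\mathcal E_0$. With the Hamiltonian present, states decay toward a possibly smaller, decoherence-free subspace with projection $\mathcal E$.

LaRacuente [1] proved two results about this decay. By [1, Theorem 1.2], a unital QMS contracts relative entropy to $\mathcal E$ by some factor $\epsilon_\tau<1$ on every timescale $\tau>0$. By [1, Theorem 1.3], if $\mathcal S$ has a complete modified logarithmic Sobolev inequality (CMLSI) with constant $\lambda_0$, then the decay rate at intermediate times is at most $\|H\|_\infty^2/\lambda_0$ times dimension-dependent factors. This inverse relationship is called *self-restricting noise*. The estimate covers times of order at most $\lambda_0/\|H\|_\infty^2$, however large the system is.

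We ask how far these results can be improved. Our measure is the *half-life* $T$, the shortest time by which every input has lost half of its relative entropy. Its complete version $T_{cb}\ge T$ allows an auxiliary system and is the shortest timescale on which one can take $\epsilon_\tau=1/2$. Below, $C(\mathcal E_0)$ and $C(\mathcal E_0\|\mathcal E)$ are Pimsner–Popa indices. They measure the part of the system that is noised directly and the part that noise reaches only through $H$.

**Theorem 1.1** (Introduction Version of Theorem 3.4). *Let $\mathcal S$ be a finite-dimensional, unital dissipator with $\lambda_0$-MLSI. Assume $\|H\|_\infty\le h$ and $\mathcal E\mathcal E_0=\mathcal E_0\mathcal E=\mathcal E\ne\mathcal E_0$. Then*
$$T\ \ge\ \frac{\lambda_0}{h^2}\max\Big\{\frac1{32},\ \frac{\ln C(\mathcal E_0\|\mathcal E)}{10\beta}\Big\},\qquad \beta:=4+\ln\Big(1+C(\mathcal E_0)\frac{\lambda_0^2}{h^2}\Big).\tag{1}$$

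The first term is the familiar Zeno timescale. The second shows that protection improves in proportion to the amount of information protected. Our main result is that (1) has the optimal order when $\lambda_0\ge h$, including the logarithm of $\lambda_0/h$, and that a dual law governs weak noise.

**Theorem 1.2** (Introduction Version of Theorem 3.11). *Let $\mathcal S$ replace a register of $k\ge1$ qubits by complete mixture at rate $\gamma$, leaving $n\ge1$ other qubits untouched. Over Hamiltonians with $\|H\|_\infty\le h$, the infima of $T$ and $T_{cb}$ toward complete mixture both lie within universal constant factors of*
$$T_*:=\max\Big\{\frac1\gamma,\frac\gamma{h^2}\Big\}\Big(1+\frac n{k+|\ln(\gamma/h)|}\Big).\tag{2}$$
*The lower bound persists for time-dependent Hamiltonians, even with unlimited control within each register.*

At fixed $h$, Equation (2) is invariant under $\gamma\mapsto h^2/\gamma$. The construction reflects this symmetry: a strongly damped register simulates a weakly damped one. The logarithm arises because the time of a rare noise event is itself random. Our Hamiltonians record that time in a clock and use the record as the seed of a quantum expander.

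Since Zeno estimates are usually spectral, one might expect a spectral gap to suffice in place of $\lambda_0$. For the entropy production bound behind Theorem 1.1, it does not.

**Proposition 1.3** (Introduction Version of Counterexample 4.3). *There are trace-symmetric dissipators with gap arbitrarily large compared with $\|H\|_\infty$, and inputs fixed by $\mathcal E_0$, whose average entropy production rate over some interval $[0,t]$ is at least $c\|H\|_\infty\ln C(\mathcal E_0)$, with $c>0$ universal.*

## 2 Background and Notations

All systems are finite-dimensional, $d$ is the total dimension, and logarithms are natural. The letters $c,K$ and the notation $O(\cdot)$ refer to positive universal constants, which we do not optimize. We write $R_U(x)=UxU^\dagger$ and $R^t=R_{\exp(-iHt)}$. The channel $\mathcal E_X$ replaces register $X$ by complete mixture. Adjoints $\Phi^*$ refer to the trace inner product $\langle\cdot,\cdot\rangle$.

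### 2.1 Comparing States and Channels

We write $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$, and $S_{vn}$ for the von Neumann entropy. A trace-symmetric conditional expectation satisfies $D(\rho\|\mathcal E\rho)=S_{vn}(\mathcal E\rho)-S_{vn}(\rho)$.

For nested such expectations, $C(\mathcal E_0\|\mathcal E)$ is the least $C$ with $\mathcal E_0\rho\le C\mathcal E\rho$ for all densities, and $C(\mathcal E_0):=C(\mathrm{Id}\|\mathcal E_0)$. By [2, Theorem A],
$$\max_\rho D(\mathcal E_0\rho\|\mathcal E\rho)=\ln C(\mathcal E_0\|\mathcal E).\tag{3}$$
If $A$ has $k$ qubits and $B$ has $n$, then $\mathcal E_A$ is an average of $4^k$ Pauli conjugations, $2^k\le C(\mathcal E_A)\le4^k$, and $C(\mathcal E_A\|\mathcal E_{AB})=2^n$.

By $\Phi\ge_{cp}\Psi$ we mean that $\Phi-\Psi$ is completely positive. Unital channels contract the Hilbert–Schmidt norm. Every map satisfies $\|\Theta\|_\Diamond\le d\|\Theta\|_{2\to2}$, and $\|\Theta\|_\Diamond$ equals the completely bounded $\infty\to\infty$ norm of $\Theta^*$.

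### 2.2 Half-lives and Known Decay Estimates

Throughout, $e^{-t\mathcal S}$ is a unital QMS converging to a trace-symmetric conditional expectation $\mathcal E_0$. Hence $\mathcal S\mathcal E_0=\mathcal E_0\mathcal S=0$. It has $\lambda_0$-MLSI if
$$D(e^{-t\mathcal S}\rho\|\mathcal E_0\rho)\le e^{-\lambda_0t}D(\rho\|\mathcal E_0\rho)$$
for all $\rho$ and $t\ge0$. CMLSI requires the same under all auxiliary extensions. By convexity, $\gamma(\mathrm{Id}-\mathcal E_A)$ has $\gamma$-CMLSI.

We say that $H$ has *coupling at most $h$* if $H=H_0+V$ for Hermitian $H_0,V$ such that $\|V\|_\infty\le h$ and $[H_0,\cdot]$ commutes with $\mathcal E_0$. When $\mathcal E_0=\mathcal E_A$, the term $H_0$ may contain arbitrary Hamiltonians on $A$ and on $B$. Time-dependent $H_0$ and $V$ are assumed piecewise continuous, and $\Phi^t$ then denotes evolution from time $0$.

For time-independent $H$, the decoherence-free projection $\mathcal E$ is a trace-symmetric conditional expectation with $\Phi^t\mathcal E=\mathcal E\Phi^t=R^t\mathcal E$ [1, Lemma 3.6]. Define
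$$T:=\inf\big\{t:\ D(\Phi^t\rho\|\Phi^t\mathcal E\rho)\le\tfrac12D(\rho\|\mathcal E\rho)\ \text{ for all }\rho\big\}.$$
For $T_{cb}$, we require the inequality under all auxiliary extensions. Half-lives *toward complete mixture* use $\mathcal E_{AB}$ in place of $\mathcal E$. These also make sense for time-dependent $H$, and may be infinite.

CMLSI holds under GNS detailed balance [3, 4]. Without detailed balance, Gao and Guo [5] convert GNS norm contraction into entropy contraction, losing a factor logarithmic in the index. In the setting of Theorem 1.2, that conversion can certify at best a half-life of order $(k+n)\max\{1/\gamma,\gamma/h^2\}$. Hypocoercivity gives upper bounds on mixing times for given Hamiltonians [6, 7], including chains with one noisy site [8].

The Zeno timescale is well understood for a fixed system as the damping tends to infinity [9, 10]. Banchi, Burgarth and Kastoryano [11] found spectral gaps closing under both weak and strong stochastic driving. Žnidarič [12] argued that boundary-dissipated chains have gaps at most inversely proportional to their length. These works concern limits or particular classes of models. Theorem 1.2 optimizes over all Hamiltonians, uniformly in size and noise strength.

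## 3 Main Results and Proofs

### 3.1 Entropy Production Under a Dissipator with MLSI

The Hamiltonian pushes a state away from the range of $\mathcal E_0$, and the dissipator produces entropy in pulling it back. We bound the push by a second moment, following Bravyi's approach to entangling rates [13]. The next Lemma compares that moment with the relative entropy. It uses the Nussbaum–Szkoła distributions [14] and a truncation of a kind known in statistics [15].

**Lemma 3.1.** *If $\rho\le C\sigma$ are faithful densities and $M\ge2$, then*
$$\operatorname{tr}\rho(\ln\rho-\ln\sigma)^2\le(M+2)D(\rho\|\sigma)+CM^2e^{-M}.$$

*Proof.* Diagonalize $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jq_j|v_j\rangle\langle v_j|$. Let $\xi=\ln(p_i/q_j)$ with probability $p_i|\langle u_i|v_j\rangle|^2$. The left-hand side is $\mathbb E\xi^2$. Moreover,
$$\mathbb E\xi=D(\rho\|\sigma),\qquad\mathbb Ee^{-\xi}=1,\qquad\mathbb Ee^\xi=\operatorname{tr}\rho^2\sigma^{-1}\le C,$$
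where the last step uses $\sigma^{-1}\le C\rho^{-1}$.

Let $\varphi(x)=x-1+e^{-x}\ge0$, so that $\mathbb E\varphi(\xi)=D(\rho\|\sigma)$. For $x\le0$, we have $x^2\le2\varphi(x)$. For $x\ge0$, the function $(2+x)\varphi(x)-x^2$ vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$. Thus $x^2\le(M+2)\varphi(x)$ for $x\le M$. For $x>M\ge2$, we have $x^2\le M^2e^{-M}e^x$. Taking expectations completes the proof. ∎

**Proposition 3.2.** *Let $\mathcal S$ be unital with $\lambda_0$-MLSI, and let $H(t)$ have coupling at most $h$. With $\beta$ as in (1), every input satisfies*
$$S_{vn}(\Phi^t\rho)-S_{vn}(\rho)\le2D(\rho\|\mathcal E_0\rho)+5\beta h^2t/\lambda_0 .$$

*Proof.* By continuity, assume $\rho$ faithful. Unitality keeps $\rho_t=\Phi^t\rho$ and $\sigma_t=\mathcal E_0\rho_t$ faithful. Set
$$G=\ln\rho_t-\ln\sigma_t,\qquad F=D(\rho_t\|\sigma_t),\qquad P=\tfrac d{dt}S_{vn}(\rho_t).$$
Since $\mathcal E_0$ is self-adjoint and fixes $\ln\sigma_t$, we have $\dot F=\operatorname{tr}\dot\rho_tG$. For the same reason,
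$$P=\operatorname{tr}\mathcal S(\rho_t)\ln\rho_t=\operatorname{tr}\mathcal S(\rho_t)G\ge\lambda_0F,$$
where the inequality is the derivative of MLSI at time zero.

The term $H_0$ does not contribute to $\dot F$, because $\operatorname{tr}[H_0,\rho_t]\ln\rho_t=0$ and $\operatorname{tr}[H_0,\rho_t]\ln\sigma_t=\operatorname{tr}[H_0,\sigma_t]\ln\sigma_t=0$. By Cauchy–Schwarz,
$$\dot F+P=-i\operatorname{tr}[V,\rho_t]G\le2h\sqrt{\operatorname{tr}\rho_tG^2}\le\frac{\lambda_0}{2\beta}\operatorname{tr}\rho_tG^2+\frac{2\beta h^2}{\lambda_0}.$$
Apply Lemma 3.1 with $M=\beta-2$, for which $C(\mathcal E_0)e^{-M}\le h^2/\lambda_0^2$. This gives
$$\dot F+P\le\frac{\lambda_0F}2+\frac{5\beta h^2}{2\lambda_0}\le\frac P2+\frac{5\beta h^2}{2\lambda_0}.$$
Integrate and use $F(t)\ge0$. ∎

The quadratic version of this argument recovers the Zeno timescale.

**Lemma 3.3.** *Under the same assumptions, every Hermitian $x=\mathcal E_0x$ with $\|x\|_2=1$ satisfies $\|\Phi^tx\|_2^2\ge1-16h^2t/\lambda_0$.*

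*Proof.* For traceless Hermitian $y$,
$$D(\hat1/d+sy\,\|\,\hat1/d)=ds^2\|y\|_2^2/2+o(s^2).\tag{4}$$
Hence MLSI implies $2\langle y,\mathcal Sy\rangle\ge\lambda_0\|y\|_2^2$ when $\mathcal E_0y=0$. Put $x_t=\Phi^tx$, $y_t=x_t-\mathcal E_0x_t$ and $f=\|y_t\|_2^2$. Then $P:=-\frac d{dt}\|x_t\|_2^2=2\langle y_t,\mathcal Sy_t\rangle\ge\lambda_0f$, and
$$\dot f+P=-2\langle y_t,i[V,\mathcal E_0x_t]\rangle\le4h\sqrt f\le P/2+8h^2/\lambda_0 .$$
Since $f(0)=0$, integration gives $\int_0^tP\le16h^2t/\lambda_0$. ∎

**Theorem 3.4** (Technical Version of Theorem 1.1). *Let $\mathcal S$ be unital with $\lambda_0$-MLSI. Let $H$ be time-independent with coupling at most $h$, and assume $\mathcal E\mathcal E_0=\mathcal E_0\mathcal E=\mathcal E\neq\mathcal E_0$. Then for all $\rho=\mathcal E_0\rho$ and $t\ge0$,*
$$D(\Phi^t\rho\|\Phi^t\mathcal E\rho)\ge D(\rho\|\mathcal E\rho)-5\beta h^2t/\lambda_0,$$
*and (1) holds.*

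*Proof.* Since $\Phi^t\mathcal E=\mathcal E\Phi^t=R^t\mathcal E$, the left-hand side is $S_{vn}(\mathcal E\rho)-S_{vn}(\Phi^t\rho)$. Proposition 3.2 gives the inequality. A maximizer in (3) then gives the second term of (1). For the first term, take a unit Hermitian $x$ with $\mathcal E_0x=x$ and $\mathcal Ex=0$. Apply (4) and Lemma 3.3 to $\hat1/d+sx$ as $s\to0$. ∎

### 3.2 Entropy Production Under Weak Depolarizing Noise

When $\gamma<h$, the limit comes from the number of noise events and the precision with which $H$ can resolve their times.

**Proposition 3.5.** *Let $\mathcal S=\gamma(\mathrm{Id}-\mathcal E_A)$, where $A$ has $k$ qubits, and let $H(t)$ have coupling at most $h$. Put $w=1+2h/\gamma$. Every input satisfies*
$$S_{vn}(\Phi^t\rho)-S_{vn}(\rho)\le\lceil\gamma t\rceil\big(2+2\ln(2^kw)\big).$$

*Proof.* The interaction picture of $H_0$ leaves $\mathcal S$ and all entropies unchanged, so assume $\|H(t)\|_\infty\le h$. Entropy is nondecreasing, so it suffices to treat one interval of length $1/\gamma$. Rescale it to $[0,1]$, and let $U(s)$ be the unitary propagator. For a Pauli operator $P$ on $A$, the unitary $P(s)=U(s)^\dagger PU(s)$ is $(w-1)$-Lipschitz in $s$.

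By the Dyson expansion, the output is unitarily equivalent to a mixture of states
$$\omega=j!\int_{0<s_1<\dots<s_j<1}|\psi(s)\rangle\langle\psi(s)|\,ds,\qquad\psi(s)=P_j(s_j)\cdots P_1(s_1)\psi .$$
Here $\psi$ is drawn from the spectral decomposition of $\rho$, the number $j$ is Poisson with mean one, and the $P_i$ are uniform Pauli operators. A distribution on the nonnegative integers with mean one has entropy at most $2\ln2$. Therefore the output entropy is at most
$$S_{vn}(\rho)+2\ln2+2k\ln2+\mathbb E\,S_{vn}(\omega).\tag{5}$$

Expand $P_i(s)=\sum_\alpha\chi_\alpha(s)A_{i,\alpha}$ in the Haar basis of $L^2[0,1]$. The constant coefficient has norm at most one. Each of the $2^l$ coefficients at level $l\ge0$ has norm at most $(w-1)2^{-3l/2}/4$. Thus $\sum_\alpha\|A_{i,\alpha}\|_\infty\le w$.

On the whole cube $[0,1]^j$, the coefficients $\psi_\alpha$ of $\psi(s)$ in the product basis consequently satisfy $\sum_\alpha\|\psi_\alpha\|\le w^j$. Parseval's identity gives $\omega\le j!\sum_\alpha|\psi_\alpha\rangle\langle\psi_\alpha|$. Hence
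$$\operatorname{tr}\sqrt\omega\le\sqrt{j!}\,\Big\|\sum_\alpha|\psi_\alpha\rangle\langle\alpha|\Big\|_1\le\sqrt{j!}\,w^j .$$
The von Neumann entropy is at most the Rényi entropy of order $1/2$, so $S_{vn}(\omega)\le\ln j!+2j\ln w$. Finally, $\mathbb E\ln j!\le\mathbb E\,j(j-1)/2=1/2$. Substituting in (5) completes the proof. ∎

### 3.3 Hamiltonians that Spread Noise Optimally

In this Subsection, $\mathcal E$ denotes complete depolarization of the system under discussion. We first build a QMS that applies a strong quantum expander with constant probability.

**Lemma 3.6.** *There is a universal integer $b\ge1$ with the following property. On any number of qubits and for any integer $r\ge0$, some list of $2^r$ unitaries has average conjugation $\mathcal W$ satisfying $\|\mathcal W-\mathcal E\|_{2\to2}\le2^{-\lfloor r/b\rfloor}$.*

*Proof.* Fix an even $g\ge4$, and average over $g/2$ independent Haar unitaries and their inverses. Hastings [16] proved that $\|\mathcal W-\mathcal E\|_{2\to2}$ tends in probability to $2\sqrt{g-1}/g$ as the dimension grows. Thus $32$ unitaries achieve norm at most $1/2$ on all sufficiently large registers. On the finitely many remaining sizes, the Pauli operators achieve zero. Repeating entries gives lists of one common length $2^b$. Take all products of $\lfloor r/b\rfloor$ entries, and repeat them equally often to reach length $2^r$. ∎

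The next construction uses a small register as the seed of an expander, as does the quantum zig-zag product [17]. Here the seed must be generated by a time-independent Hamiltonian. Fix $p:=2^{-8}e^{-6}$.

**Lemma 3.7.** *Let $A$ have $k\ge1$ qubits, let $B$ have $n\ge0$, and let $\mathcal S=\gamma(\mathrm{Id}-\mathcal E_A)$. For each integer $\ell\ge1$, there are a Hamiltonian $H$ and a unital channel $\Psi$ such that*
$$\|H\|_\infty\le2\pi\gamma4^{\ell+1},\qquad\Phi^{6/\gamma}\ge_{cp}p\Psi,\qquad\|\Psi-\mathcal E\|_{2\to2}\le2^{-\lfloor(k+\ell-2)/b\rfloor}.$$
*If $n\le\ell+1$, one may take $\Psi=\mathcal E$.*

*Proof.* Rescale to $\gamma=1$ and put $m=2^{\ell+1}$. Split $A$ into one qubit and a remainder with basis $a\in\{0,1\}^{k-1}$. For Hermitian operators $N_a,N'$ on $B$ with spectra in $\{0,\dots,m-1\}$, set
$$H=2\pi\Big(|0\rangle\langle0|\otimes\sum_a|a\rangle\langle a|\otimes N_a+m\,|1\rangle\langle1|\otimes\hat1\otimes N'\Big).$$
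This obeys the norm bound. Let $Q$ be the average over $a$ of the pinchings onto the eigenspaces of $N_a$. Let $Q'$ be the pinching for $N'$.

*Step 1: averaging over jump times.* We have $\mathcal E_AR^u\mathcal E_A=\mathcal E_A\otimes\frac12(G(u)+G'(u))$, where
$$G(u)=\mathbb E_aR_{\exp(-2\pi iuN_a)},\qquad G'(u)=R_{\exp(-2\pi iumN')}.$$
Both are trigonometric polynomials of period one, with constant terms $Q$ and $Q'$. The frequencies of $G$ have modulus less than $m$, and those of $G'$ are multiples of $m$.

Every term in the Dyson expansion of $\Phi^6$ is completely positive. The term with six jumps is
$$e^{-6}\int_{u_i\ge0,\ u_0+\dots+u_6=6}R^{u_6}\mathcal E_AR^{u_5}\mathcal E_A\cdots R^{u_1}\mathcal E_AR^{u_0}.$$
Use $u_0,\dots,u_4,u_6$ as coordinates and restrict each to $[0,1]$. The remaining variable $u_5$ is then nonnegative. From the five middle factors, keep only the term
$$2^{-5}\,\mathcal E_A\otimes G(u_5)G'(u_4)G(u_3)G'(u_2)G(u_1).$$
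Integration over $u_1,\dots,u_4$ forces each of their frequencies to equal that of $u_5$. The only frequency common to $G$ and $G'$ is zero. Hence, with $\bar R=\int_0^1R^u\,du$,
$$\Phi^6\ge_{cp}2^{-5}e^{-6}\,\bar R\,(\mathcal E_A\otimes QQ'QQ'Q)\,\bar R.\tag{6}$$

*Step 2: small $B$.* If $n\le\ell+1$, take every $N_a$ nondegenerate in the computational basis, and $N'$ nondegenerate in the Pauli $X$ basis. Then $QQ'=\mathcal E_B$, and (6) gives the Lemma.

*Step 3: large $B$.* Otherwise write $B=B_1B_2B_3$, where $B_1$ has $\ell$ qubits and $B_2$ has one. Take the list from Lemma 3.6 on $B_3$ with $r=k+\ell-2$. Double it by including $iW$ alongside each $W$. Index the doubled list as $W_{a,z}$ with $0\le z<2^\ell$, and define
$$V_{a,z}=|1\rangle\langle0|\otimes W_{a,z}+|0\rangle\langle1|\otimes W_{a,z}^\dagger,\qquad N_a=\sum_z|z\rangle\langle z|\otimes\Big(2z\hat1+\frac{\hat1+V_{a,z}}2\Big).$$
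Each $V_{a,z}$ is a Hermitian unitary on $B_2B_3$, so $N_a$ has the required spectrum. Let $N'$ act on $B_1B_2$ and be nondegenerate there in the $X$ basis.

Let $\mathcal Z$ dephase $B_1$ in the computational basis. Let $\mathcal V$ be conjugation by $\sum_z|z\rangle\langle z|\otimes V_{a,z}$, averaged over $a$. Then $Q=\frac12(\mathcal Z+\mathcal V\mathcal Z)$. The map $\mathcal K=\mathcal ZQ'=Q'\mathcal Z$ depolarizes $B_1$ and dephases $B_2$ in the $X$ basis. It follows that
$$QQ'QQ'Q\ge_{cp}\tfrac18\mathcal K\mathcal V\mathcal K .$$
The range of $\mathcal K$ consists of operators $\hat1\otimes(\hat1\otimes x+X\otimes y)$. Suppressing the indices $a,z$,
$$R_V(\hat1\otimes x)=|1\rangle\langle1|\otimes WxW^\dagger+|0\rangle\langle0|\otimes W^\dagger xW,$$
$$R_V(X\otimes y)=|1\rangle\langle0|\otimes WyW+|0\rangle\langle1|\otimes W^\dagger yW^\dagger .$$
The second expression cancels between $W$ and $iW$. Therefore $\mathcal K\mathcal V\mathcal K=\mathcal E_{B_1B_2}\otimes\frac12(\mathcal W+\mathcal W^*)$. By (6) and Lemma 3.6, the channel $\Psi=\bar R(\mathcal E_A\otimes\mathcal K\mathcal V\mathcal K)\bar R$ has the stated properties. ∎

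Strong damping is known to generate effective Lindbladians at second order [18, 19]. We need the following instance with an error independent of dimension. Appendix A contains the proof.

**Lemma 3.8.** *Let $\mathcal S=\gamma(\mathrm{Id}-\mathcal E_A)$ with $\gamma\ge h$. Write $B=A'B'$, and let $\Sigma$ swap $A'$ with an equally large subregister of $A$. For a Hamiltonian $H'$ on $B$ with $\|H'\|_\infty\le h/2$, set*
$$H=\pm\tfrac h2\Sigma+\hat1\otimes H',\qquad\gamma'=\frac{h^2}{2\gamma},\qquad\mathcal L'=i[H',\cdot]+\gamma'(\mathrm{Id}-\mathcal E_{A'}).$$
*At $t=6/\gamma'$, we have $\|\Phi^t-\mathcal E_A\otimes e^{-t\mathcal L'}\|_\Diamond=O(h/\gamma)$.*

We will iterate this step a number of times that grows with $n$, so its errors cannot simply be added. The next Lemma tolerates a constant error at every step.

**Lemma 3.9.** *Let $\Phi,\Phi',\Psi$ be unital channels such that $\Phi'\ge_{cp}p\Psi$ and $\|\Phi-\Phi'\|_\Diamond\le p/4$. Assume $\|\Psi-\mathcal E\|_{2\to2}\le\epsilon$, where $0<\epsilon\le8^{-16/p}$. For integers $N\ge16\ln d/(p\ln(1/\epsilon))$,*
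$$\|\Phi^N-\mathcal E\|_\Diamond\le3e^{-pN/8}.$$

*Proof.* Put $\Delta=\Phi-p\Psi$, so that $\|\Delta\|_\Diamond\le1-3p/4$ and $\|\Delta\|_{2\to2}\le2$. Both $\Delta$ and $\Psi$ commute with $\mathcal E$. Expand
$$\Phi^N-\mathcal E=(p\Psi+\Delta)^N(\mathrm{Id}-\mathcal E)$$
into $2^N$ words, and let $j$ count the letters $p\Psi$ in a word.

A word with $j\ge pN/8$ has $2\to2$ norm at most $2^N\epsilon^{pN/8}$. The assumptions give $d\epsilon^{pN/16}\le1$ and $\epsilon^{pN/16}\le8^{-N}$. These words therefore contribute at most $d\,4^N\epsilon^{pN/8}\le2^{-N}$ in diamond norm. The remaining words contribute at most
$$2\sum_j\binom Nj2^{pN/8-j}p^j(1-3p/4)^{N-j}=2\cdot2^{pN/8}(1-p/4)^N\le2e^{-pN/8}.\qquad∎$$

To control inputs of arbitrarily small relative entropy, we pass from norm estimates to cp-order.

**Lemma 3.10.** *If a unital channel $\Theta$ satisfies $\|\Theta-\mathcal E\|_\Diamond\le1/6$ and $\|\Theta^*-\mathcal E\|_\Diamond\le1/6$, then $\Theta^3\ge_{cp}\mathcal E/2$.*

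*Proof.* Normalize Choi matrices as $J(\Lambda)=d\sum_{i,j}|i\rangle\langle j|\otimes\Lambda(|i\rangle\langle j|)$, so that $J(\mathcal E)=\hat1$. Define $\Lambda$ by $J(\Lambda)=\min\{J(\Theta),1\}$ through functional calculus. Then $0\le_{cp}\Lambda\le_{cp}\Theta$. Since $\|J(\Theta)-\hat1\|_1\le d^2/6$, we have $\mathcal E\Lambda\mathcal E=\mu\mathcal E$ with $\mu=\operatorname{tr}J(\Lambda)/d^2\ge5/6$.

For Hermiticity-preserving maps, $J(\Lambda_1\Lambda\Lambda_2)=(\tilde\Lambda_2\otimes\Lambda_1)J(\Lambda)$, where $\tilde\Lambda_2(x)=\Lambda_2^*(x^{\mathsf T})^{\mathsf T}$. Transposing both input and output preserves the completely bounded norm. Hence
$$\|J(\Lambda_1\Lambda\Lambda_2)\|_\infty\le\|\Lambda_1^*\|_\Diamond\|\Lambda_2\|_\Diamond .$$
Apply this to $\Theta\Lambda\Theta-\mu\mathcal E=(\Theta-\mathcal E)\Lambda\Theta+\mathcal E\Lambda(\Theta-\mathcal E)$. We obtain $J(\Theta^3)\ge J(\Theta\Lambda\Theta)\ge(5/6-1/3)\hat1$. ∎

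**Theorem 3.11** (Optimal Half-life, Technical Version of Theorem 1.2). *There are universal $c,K>0$ such that the following holds for all $k,n\ge1$ and $\gamma,h>0$. Let $A$ have $k$ qubits, let $B$ have $n$, and let $\mathcal S=\gamma(\mathrm{Id}-\mathcal E_A)$. Take half-lives toward complete mixture, and let $T_*$ be as in (2).*

1. *Every $H(t)$ with coupling at most $h$ has $T\ge cT_*$.*
2. *Some time-independent $H$ with $\|H\|_\infty\le h$ satisfies $\Phi^t\ge_{cp}\mathcal E_{AB}/2$ for all $t\ge KT_*$. In particular, $T_{cb}\le KT_*$.*

*Proof.* Put $\kappa=\max\{\gamma/h,h/\gamma\}$.

(1) Suppose that all relative entropies are halved by time $t$. The input $\hat1/2^k\otimes|0\rangle\langle0|$ must then have gained entropy at least $(n\ln2)/2$. By (4), every traceless Hermitian $x$ also satisfies $\|\Phi^tx\|_2^2\le\|x\|_2^2/2$.

If $\gamma\ge h$, take $\lambda_0=\gamma$. Lemma 3.3 gives $t\ge\gamma/(32h^2)$. Proposition 3.2 gives $t\ge\gamma n\ln2/(10\beta h^2)$, where $\beta\le4+\ln(1+4^k\kappa^2)=O(k+\ln\kappa)$.

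If $\gamma<h$, then $\|\Phi^tx\|_2^2\ge e^{-2\gamma t}\|x\|_2^2$ gives $\gamma t\ge(\ln2)/2$. Hence $\lceil\gamma t\rceil\le4\gamma t$, and Proposition 3.5 gives $n=O(\gamma t(k+\ln\kappa))$. In both cases $t\ge cT_*$.

(2) First assume $\kappa\ge\kappa_0$, a large universal constant. Let $\ell$ be the largest integer with $2\pi4^{\ell+1}\le\kappa$, and put $\epsilon=2^{-\lfloor(k+\ell-2)/b\rfloor}$. Choose $\kappa_0$ so that
$$\ell\ge1,\qquad\epsilon\le8^{-16/p},\qquad\ln(1/\epsilon)\ge c(k+\ln\kappa),$$
and so that the error in Lemma 3.8 is at most $p/4$ when $\gamma/h\ge\kappa_0$.

If $\gamma<h$, take $H$ from Lemma 3.7. Its norm is at most $\gamma\kappa=h$. Set $t_0=6/\gamma$ and $\Phi'=\Phi^{t_0}$.

If $\gamma>h$, let $A'$ consist of $\min\{k,n\}$ qubits of $B$. Apply Lemma 3.7 to $A'B'$ at rate $\gamma'=h^2/(2\gamma)$. This gives $H'$ of norm at most $\gamma'\kappa=h/2$. Its expander has norm parameter at most $\epsilon$, since either $A'$ has $k$ qubits or $B'$ is empty. Take $H$ from Lemma 3.8, and set $t_0=6/\gamma'$ and $\Phi'=\mathcal E_A\otimes e^{-t_0\mathcal L'}$.

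In either case, Lemma 3.9 applies to $\Phi^{t_0}$ and $\Phi'$. It also applies to their adjoints: taking adjoints preserves cp-order and $2\to2$ norms, and Lemma 3.8 covers $-H$. We can therefore choose
$$N=O\Big(1+\frac{k+n}{k+\ln\kappa}\Big)$$
so that Lemma 3.10 applies to $\Theta=\Phi^{Nt_0}$. Thus $\Phi^t\ge_{cp}\mathcal E/2$ at $t=3Nt_0=O(T_*)$, and at all later times by unitality.

If $\kappa<\kappa_0$, use the construction for the smaller norm bound $\gamma/\kappa_0<h$. This increases $T_*$ by a factor of at most $\kappa_0^2$.

Finally, write $\Phi^t=(\mathcal E+\Xi)/2$, where $\Xi$ is a channel with $\Xi\mathcal E=\mathcal E$. Convexity and data processing give
$$D(\Phi^t\rho\|\mathcal E\rho)\le\tfrac12D(\Xi\rho\|\Xi\mathcal E\rho)\le\tfrac12D(\rho\|\mathcal E\rho),$$
also under any auxiliary extension. ∎

For $\gamma\ge h$, these examples have $\lambda_0=\gamma$, $\ln C(\mathcal E_0\|\mathcal E)=n\ln2$, and $\beta$ of order $k+\ln(\gamma/h)$. They attain (1) up to a universal factor for every $k,n$ and $\gamma\ge h$. Assuming CMLSI or trace symmetry therefore cannot improve its order.

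## 4 Examples and Applications

**Example 4.1** (Decay Rate Under One Noisy Qubit). For $k=1$, Theorem 3.11 gives the following orders for the best inverse half-life.

| Noise strength | Largest $1/T$ |
|---|---|
| $\gamma\le e^{-n}h$ | $\gamma$ |
| $e^{-n}h\le\gamma\le h$ | $\gamma\ln(eh/\gamma)/n$ |
| $h\le\gamma\le e^nh$ | $h^2\ln(e\gamma/h)/(\gamma n)$ |
| $\gamma\ge e^nh$ | $h^2/\gamma$ |

The maximum over $\gamma$ has order $h/n$. For optimal Hamiltonians, the pure inverse law begins only when the noise is exponentially strong in $n$.

**Example 4.2** (Spin Chains). Extend the simulated chain of [1, Counterexample 4.1] to $n+1$ qubits, with $H=2\pi\sum_j(X_jX_{j+1}+Y_jY_{j+1})$ and the first qubit depolarized at rate $\gamma\ge4\pi$. Since $\|H\|_\infty\ge2\pi n$, the estimate of [1] covers times $O(\gamma/n^2)$. Only the first bond counts toward the coupling, so we may take $h=4\pi$. Theorem 3.11 then gives
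$$T\ge c\gamma(1+n/\ln\gamma)$$
toward complete mixture. The bound survives arbitrary time-dependent changes to the other bonds.

**Counterexample 4.3** (A Spectral Gap Does Not Suffice). *For all sufficiently large $\lambda/h$, there are a trace-symmetric dissipator with spectral gap at least $\lambda/2$ and $C(\mathcal E_0)\ge\lambda/h$, a time-independent $H$ with $\|H\|_\infty\le2h$, an input $\rho=\mathcal E_0\rho$, and a time $t>0$ such that*
$$S_{vn}(\Phi^t\rho)-S_{vn}(\rho)\ge c\,ht\ln C(\mathcal E_0).$$
Proposition 3.2 with the gap in place of $\lambda_0$ would give an upper bound smaller by a factor of order $h/\lambda$. The idea is that a rare transition suspends the strong damping for a long time.

*Proof.* Put $q=2h^2/(\lambda^2+4h^2)$, $m=\lceil1/q\rceil$ and $s=m/\lambda$. Then $hs\ge\lambda/(2h)$.

There are arbitrarily large regular graphs of one fixed degree whose transition matrices $(w_{xy})$ have all nontrivial eigenvalues in $[-1/4,1/4]$ [20]. Choose one with $v\ge\lambda/h$ vertices, so large that the ball $\Pi$ of radius $4m$ about a vertex $0$ has at most $v/4$ vertices.

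Take registers $X,X'$ of dimension $v$, a register $A$ of $k=\lceil\log_2v\rceil$ qubits, and a register $B$ of $n=k\lfloor hs/K-1\rfloor$ qubits, with $K$ from Theorem 3.11. Define
$$\mathcal J(\rho)=\sum_{x,y}w_{xy}|y\rangle\langle y|^X\otimes\Lambda_{xy}(\langle x|\rho|x\rangle),\qquad\mathcal S=\lambda(\mathrm{Id}-\mathcal J)+h(\mathrm{Id}-\mathcal E_A),$$
where $\Lambda_{xy}=\mathrm{Id}$ if $x,y\in\Pi$, and $\Lambda_{xy}=\mathcal E_A$ otherwise.

The channel $\mathcal J$ is self-adjoint and annihilates operators off-diagonal in $X$. On diagonal operators with blocks in the range of $\mathcal E_A$, it acts as the matrix $w$. On those with blocks in $\ker\mathcal E_A$, it acts as the compression of $w$ to $\Pi$, which has norm at most $|\Pi|/v+1/4\le1/2$. Thus $\mathcal E_0=\mathcal E_{XA}$, the gap is at least $\lambda/2$, and $v\le C(\mathcal E_0)\le16^k$.

Let $H_{AB}$ come from Theorem 3.11(2) with $\gamma=h$, and let $\Theta^u$ be the corresponding QMS on $AB$. Our choice of $n$ ensures $\Theta^s\ge_{cp}\mathcal E_{AB}/2$. Set $H=h\,\mathrm{SWAP}_{XX'}+H_{AB}$ and $t=3s$. Start with $XA$ completely mixed, $X'$ in $|0\rangle$, and $B$ pure.

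Unravel $\mathcal J$ into jumps at rate $\lambda$, recording the vertices. Between jumps, $AB$ evolves by $\Theta^u$. A jump after waiting time $u$ measures $X$, so the contents of $X$ and $X'$ are exchanged with probability $\sin^2(hu)$. If the contents coincide, declare an exchange with that same probability. The content of $X$ then takes one step on the graph. Exchanges at different jumps are independent, each with probability $\mathbb E\sin^2(hu)=q$.

Consider the following event:

- exactly one exchange occurs among the first $m$ jumps, and none among the next $3m$;
- jump $m$ precedes time $2s$, and jump $4m$ follows time $3s$.

As $\lambda/h\to\infty$, the first condition has probability $mq(1-q)^{4m-1}\to e^{-4}$. The second has probability tending to one by the law of large numbers.

On this event, every jump during $[2s,3s]$ moves the content that began at vertex $0$, which remains in $\Pi$. Hence $AB$ undergoes exactly $\Theta^s$ during that interval. For large $\lambda/h$, the final marginal on $AB$ therefore dominates $e^{-4}/4$ times complete mixture. Concavity and the Araki–Lieb inequality give
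$$S_{vn}(\Phi^t\rho)-S_{vn}(\rho)\ge\tfrac14e^{-4}n\ln2-2\ln v-(\ln v+k\ln2).$$
Since $\ln v\le k\ln2$ and $n\ge khs/(2K)$, the right-hand side is at least $c\,kht$ for large $\lambda/h$. ∎

The rate $h\ln C(\mathcal E_0)$ is the order that small incremental entangling [21] permits across this cut with no damping at all.

## 5 Conclusions and Further Open Problems

Theorems 3.4 and 3.11 give the optimal half-life bound for unital self-restricting noise in terms of the parameters used in [1]: the logarithmic Sobolev constant, the Hamiltonian norm and the subalgebra indices. Counterexample 4.3 supports the use in [1] of an entropic measure of damping, since a spectral gap does not control entropy production in the same way.

Our lower bounds apply to local systems, but our optimal Hamiltonians contain many-body terms. We do not know whether a time-independent, nearest-neighbor chain can attain (2). The leading constants for large $n$ also remain open. Finally, [1, Theorem 1.3] does not require unitality, and we have not determined the optimal half-life for noise that cools the damped register.

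## Appendix A: Strong Damping to Second Order

*Proof of Lemma 3.8.* All norms here are diamond norms. Write $P=\mathcal E_A$, $P^\perp=\mathrm{Id}-P$ and $\mathcal A=i[H,\cdot]$. Then $\mathcal L=\mathcal A+\gamma P^\perp$, with $\|\mathcal A\|\le2h$ and $\|P^\perp\|\le2$. Define
$$Z=P\mathcal AP-\gamma^{-1}P\mathcal AP^\perp\mathcal AP,$$
so that $\|Z\|=O(h)$.

We first identify $Z$. The operator $P(\Sigma)$ is scalar, so $P[\Sigma,P(x)]=0$. Also, $[H',\cdot]$ commutes with $P$. Hence $P\mathcal AP=\mathcal E_A\otimes i[H',\cdot]$, and
$$P\mathcal AP^\perp\mathcal AP=-\tfrac{h^2}4P[\Sigma,[\Sigma,P(\cdot)]]=-\tfrac{h^2}2(P-PR_\Sigma P).$$
Since $PR_\Sigma P=\mathcal E_{AA'}$, we obtain $Z=\mathcal E_A\otimes\mathcal L'$. In particular, $e^{-sZ}P=\mathcal E_A\otimes e^{-s\mathcal L'}$ is a channel for $s\ge0$.

Next we construct an approximate intertwiner. Put $W_1=P-\gamma^{-1}P^\perp\mathcal AP$. Direct multiplication gives
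$$Y:=\mathcal LW_1-W_1Z=\gamma^{-1}P^\perp\mathcal A(Z-P^\perp\mathcal AP).$$
Thus $P^\perp Y=Y$ and $\|Y\|=O(h^2/\gamma)$. For $W=W_1-Y/\gamma$, we have $\|W-P\|=O(h/\gamma)$ and
$$\|\mathcal LW-WZ\|=\gamma^{-1}\|YZ-\mathcal AY\|=O(h^3/\gamma^2).$$
Duhamel's formula reads
$$\Phi^tWP-We^{-tZ}P=-\int_0^t\Phi^{t-s}(\mathcal LW-WZ)e^{-sZ}P\,ds .$$
Therefore $\|\Phi^tP-e^{-tZ}P\|=O(h/\gamma+th^3/\gamma^2)$.

Finally, $\frac d{ds}\Phi^sP^\perp=-\gamma\Phi^sP^\perp-\Phi^s\mathcal AP^\perp$, so $\|\Phi^tP^\perp\|\le2e^{-\gamma t}+4h/\gamma$. At $t=12\gamma/h^2$, both bounds are $O(h/\gamma)$. Adding them completes the proof. ∎
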